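# Near-Optimal Fortification of Undirected Multi-Commodity Networks in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

We consider the problem in which an operator buys indestructible capacity, an interdictor destroys at most $R$ links, and the operator then routes random demands. The goal is to minimize the expected disutility of the shortfall. For undirected networks in which every commodity may use every link, we give a randomized algorithm whose expected optimality gap is at most $\varepsilon\Lambda D$. Here $D$ bounds the total demand and $\Lambda$ is the Lipschitz constant of the convex, nondecreasing disutility. The running time is $f(R,\varepsilon)$ times a polynomial of fixed degree. The topology, the capacities and the number of commodities are arbitrary, and neither player's budget is relaxed.

The algorithm rests on a structural theorem. Given peak loads of total size $D$, there is a list of attacks, of length depending only on $R$ and $\varepsilon$, that contains an attack within $\varepsilon D$ of the worst one for every demand matrix respecting those loads. In directed networks no such list need exist, and the approximation problem is W[1]-hard with four commodities. The function $f$ is very large, so the contribution is theoretical.

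*Key words:* network fortification; multi-commodity flow; interdiction; random demand; fixed-parameter approximation scheme.

## 1. Introduction

Communication and transportation networks carry many commodities over shared two-way links. An adversary can usually destroy only a few of these links, but it has many from which to choose. A planner who wishes to protect a network of $m$ links against $R$ losses therefore faces roughly $m^R$ attacks, and their ranking changes with the demand. This paper asks how many of these attacks need to be considered and whether they can be found without enumeration.

The standard framework for such questions is the defender–attacker–defender model (Brown et al. 2006, Alderson et al. 2011). Hien et al. (2020) add divisible fortification, random demand and a risk-averse operator. They show that the outer problem is convex and solve it by stochastic approximation, with one mixed-integer program per iteration. Their multi-commodity extension needs a mixed-integer or bilinear program in the same place. Their experiments have $R\le5$ and up to about 30,000 arcs, which suggests treating $R$ as a parameter. No bound better than enumeration is given for the inner programs.

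Earlier work on the inner problem falls into two groups. The first concerns a *single commodity*. Maximum-flow interdiction is strongly NP-hard (Phillips 1993, Wood 1993), and it is W[1]-hard in $R$ even on undirected networks (Drange et al. 2025). Positive results include an approximation scheme for planar networks (Phillips 1993), a pseudo-approximation that may exceed the attack budget (Burch et al. 2003), and a $2(n-1)$-approximation on $n$ nodes (Chestnut and Zenklusen 2017). These results use the fact that an attack can be confined to one cut. With all-or-nothing fortification the problem is $\Sigma_2^p$-complete (Boggio Tomasaz et al. 2024).

The second group concerns *several commodities*. Lim and Smith (2007) develop exact methods and a heuristic. Chuzhoy et al. (2012) approximate the cost of pushing the connectivity of every demand pair below a threshold. The closest fixed-parameter result concerns multicut: in an undirected network, one can decide in time $f(R)$ times a polynomial whether $R$ deletions disconnect *all* demand pairs (Marx and Razgon 2014, Bousquet et al. 2018). Neither of these cut problems measures what is lost when commodities compete for the surviving capacity. That loss is governed by a metric rather than a cut. Nor can one first contract the network to bounded size, since near-exact contraction is impossible already with six terminals (Chen and Tan 2023).

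We prove the following for undirected networks in which all commodities may use all links.

(i) *A short list of attacks.* For given capacities and peak loads, a list of at most $f(R,\varepsilon)$ attacks captures the worst-case shortfall of every admissible demand matrix, up to an $\varepsilon$ fraction of the total peak load (Theorem 1).

(ii) *Near-optimal fortification.* For bounded demand and a Lipschitz, convex, nondecreasing disutility, the three-level problem has a randomized additive approximation scheme with running time $f(R,\varepsilon)$ times a polynomial of fixed degree. The interdictor may act either after or before the demand is revealed. In the second case the error is measured against the total peak load (Theorem 2).

(iii) *Relative error for the surviving flow.* With unit penalties, and with the number of positive demands as a further parameter, the least surviving multi-commodity flow can be approximated within a factor $1+\varepsilon$ (Corollary 1).

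To the best of our knowledge, these are the first fixed-parameter approximation schemes for capacitated multi-commodity flow interdiction or fortification on general undirected networks.

The main idea is that all but boundedly many links are of two kinds. A link of the first kind adds almost nothing to any attack. A link of the second kind lies in one of boundedly many *corridors*, which are regions that behave like two-terminal networks no matter how many commodities cross them. Inside a corridor, the interdictor loses almost nothing by solving a single-commodity problem.

Several tools are borrowed. Ball growing in a dual metric follows Leighton and Rao (1999). Nested small cuts, and the contrast between separable and inseparable regions, are familiar from parameterized cut algorithms (Marx et al. 2013, Chitnis et al. 2016). Other borrowed ideas are credited where they are used.

Section 2 presents the model. Section 3 constructs the list, and Section 4 uses it to fortify the network. Section 5 concludes. Appendix A contains the proofs, and Appendix B gives extensions and the negative results for directed networks.

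## 2. A multi-commodity fortification model

### 2.1. Network description

Let $(\mathcal N,\mathcal E)$ be an undirected network with $m$ links, possibly parallel, and capacities $c_e\ge0$. Commodity $k$ has a nonempty set $S_k\subseteq\mathcal N$ of sources with unlimited supply. Its demand at node $t$ is $\xi_{kt}\ge0$, and each unit not delivered incurs a penalty $\tau_{kt}\in[0,1]$.

A *routing* sends at most $\xi_{kt}$ units along simple paths from $S_k$ to $t$, for each pair $(k,t)$. Every commodity may use every link, and both directions share the link's capacity. For capacities $\bar c$, let $T(\bar c,\xi)$ be the largest $\tau$-weighted amount that a routing delivers.

Following Hien et al. (2020), the operator protects $y^{(1)}_e\le c_e$ units of link $e$ and adds $y^{(2)}_e$ indestructible units. The set $Y$ of feasible plans consists of all such $y\ge0$ whose linear cost, with nonnegative unit costs, is at most a budget $M$. An *attack* is a set $A$ of at most $R$ links, where $R\ge1$ is an integer. It leaves the capacities

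$$\bar c_e(y,A)=\begin{cases}y^{(1)}_e+y^{(2)}_e,&e\in A,\\ c_e+y^{(2)}_e,&e\notin A,\end{cases}$$

and causes the shortfall

$$\phi(y,A,\xi)=\sum_{k,t}\tau_{kt}\xi_{kt}-T(\bar c(y,A),\xi).$$

Let $u$ be a convex, nondecreasing disutility. If the interdictor observes the demand, then the operator solves

$$\min_{y\in Y}\ \mathbb E\Big[u\big(\max_A\phi(y,A,\xi)\big)\Big].\tag{1}$$

This is the undirected version of the multi-commodity model of Hien et al. (2020), without commodity-specific link restrictions. If the interdictor must commit before the uncertainty is resolved, as in Cormican et al. (1998), then the problem becomes

$$\min_{y\in Y}\ \max_A\ \mathbb E\big[u(\phi(y,A,\xi))\big].\tag{2}$$

A *load profile* $w$ gives a peak load $w_k$ for each commodity and a peak load $w_t$ for each node. Its *size* is $\max\{\sum_kw_k,\sum_tw_t\}$. As in the hose model of Duffield et al. (1999), the admissible demands are

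$$\Xi(w)=\Big\{\xi\ge0:\ \sum_t\xi_{kt}\le w_k\ \ \forall k,\quad\sum_k\xi_{kt}\le w_t\ \ \forall t\Big\}.$$

All data are rational and $0<\varepsilon<1$. A *constant* is a computable quantity that depends only on $R$ and $\varepsilon$. *Fixed-parameter time* means a constant times a polynomial in the input length, where the degree does not depend on $R$ or $\varepsilon$.

### 2.2. A reformulation

By a *metric* we mean a pseudometric $d$ on $\mathcal N$ with values in $[0,1]$. We write $d(e)$ for the distance between the ends of $e$, and $d(v,S)$ for the distance from $v$ to the nearest node of $S$. Linear programming duality gives

$$T(\bar c,\xi)=\min_d\Big\{\sum_e\bar c_e\,d(e)+\sum_{k,t}\xi_{kt}\big(\tau_{kt}-d(t,S_k)\big)^+\Big\}.\tag{3}$$

Indeed, every metric yields a feasible dual solution of the path formulation. Conversely, optimal dual link lengths may be replaced by their shortest-path distances truncated at 1.

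For Section 3 and Appendices A.1–A.5, fix a plan $y$ and a profile $w$ of size at most $D$, and normalize as follows.

- Scale so that $D=1$.
- Split each link into an indestructible link of capacity $y^{(1)}_e+y^{(2)}_e$ and a parallel *vulnerable* link of capacity $c_e-y^{(1)}_e$.
- Truncate all capacities at 1. This has no effect, because the total flow is at most 1.

We denote the resulting capacities by $c$. An attack now deletes at most $R$ vulnerable links, and we write $T(A,\xi)$ for the value of (3) afterwards.

The *volume* of a metric is $\operatorname{vol}(d)=\sum_ec_ed(e)$, where the sum includes attacked links. Since $T(A,\xi)\le1$ for $\xi\in\Xi(w)$, every minimizer in (3) satisfies

$$\operatorname{vol}(d)\le V:=R+1.\tag{4}$$

The *groups* are the sets $S_k$, with weights $w_k$, and the singletons $\{t\}$, with weights $w_t$. We treat them as an indexed family and write $w_g$ for the weight of group $g$, so $\sum_gw_g\le2$.

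For $Z\subseteq\mathcal N$, let $\partial Z$ be the set of links with exactly one end in $Z$, and let $w(Z)=\sum_{t\in Z}w_t\le1$. A link is *inside* $Z$ if both its ends are. The total capacity between disjoint sets $Z$ and $Z'$ is denoted by $c(Z,Z')$.

## 3. A short list of attacks

### 3.1. Negligible links

A vulnerable link $a$ is *negligible* if

$$T(A\setminus\{a\},\xi)\le T(A,\xi)+\varepsilon\quad\text{for all attacks }A\ni a\text{ and all }\xi\in\Xi(w).$$

It is a *candidate* if $c_a\ge\varepsilon$ and

$$c(\partial Z)+w(Z)\ge\varepsilon\quad\text{for every }Z\text{ that contains an end of }a.\tag{5}$$

Condition (5) can be tested by minimum cuts. A path that visits $Z$ either crosses $\partial Z$ or ends in $Z$. Hence a vulnerable link that is not a candidate carries less than $\varepsilon$ in every routing, and so it is negligible.

Fix a rational $\beta$ with $0<\beta<(\varepsilon^2/128)\exp(-16V/\varepsilon^2)$, and put

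$$K=\frac{8V}{\beta},\quad\alpha_0=\frac{\beta\varepsilon}{33V},\quad\eta=\frac\varepsilon8,\quad K'=2K+4,\quad C=\frac{K'}{\eta},\quad L=\Big\lceil\frac{CV}{\eta}\Big\rceil.$$

For a probability distribution $\nu$ on the candidates, let $\bar\nu$ be the distribution of a uniformly chosen end of a $\nu$-random link. Our first result says that candidates which cannot be separated cheaply cannot all matter.

**Proposition 1.** *Given $\nu$, one can find in fixed-parameter time either a negligible link in the support of $\nu$, or a set $X$ with $c(\partial X)\le K$ and $\alpha_0\le\bar\nu(X)\le1-\alpha_0$.*

### 3.2. Corridors

A *sleeve* consists of a node set $\Gamma$, two nodes $p^-,p^+$, and disjoint sets $E^-,E^+\subseteq\partial\Gamma$ such that

$$c(\partial\Gamma)\le K',\qquad c\big(\partial\Gamma\setminus(E^-\cup E^+)\big)\le\eta.$$

For $e\in\partial\Gamma$, let $v_e$ be the end of $e$ in $\Gamma$. The *distortion* of the sleeve under a metric $d$ is

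$$\Delta(d)=\sum_{\pm}\Big(\sum_{e\in E^\pm}c_e\,d(p^\pm,v_e)+\sum_{g:\,g\cap\Gamma\ne\emptyset}w_g\,d(p^\pm,g)\Big).\tag{6}$$

When the distortion is small, $d$ sees the boundary of $\Gamma$ as essentially two points.

A *corridor* is a family of $L$ sleeves whose average distortion is at most $3\eta$ for **every** metric of volume at most $V$. It *covers* a link if that link is inside all $L$ sets $\Gamma$.

**Proposition 2.** *There is a constant $\alpha>0$ such that, given $\nu$, one can find in fixed-parameter time one of the following:*

(a) *a negligible link in the support of $\nu$;*

(b) *a link of $\nu$-mass at least $\alpha$;*

(c) *a corridor that covers links of total $\nu$-mass at least $\alpha$.*

Because $\nu$ is arbitrary, a reweighting argument turns this into a description of the whole network.

**Proposition 3.** *One can find, deterministically and in fixed-parameter time, a constant number of special links and a constant number of corridors such that every vulnerable link is special, negligible, or covered by one of these corridors.*

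### 3.3. Replacing an attack

Each sleeve defines a two-terminal network. Keep the links inside $\Gamma$, add terminals $s^-$ and $s^+$, and for each $e\in E^\pm$ join $s^\pm$ to $v_e$ by an indestructible link of capacity $c_e$. Let $\mu(B)\le K'$ be the maximum $s^-$–$s^+$ flow after a set $B$ of vulnerable links is deleted. This quantity does not depend on the realized demand.

**Proposition 4.** *Fix a corridor and an attack $A$. For each sleeve, let $B$ be the set of links of $A$ inside $\Gamma$. Let $B'$ be any set of vulnerable links inside $\Gamma$ with $|B'|\le|B|$ and $\mu(B')\le\mu(B)+\eta$, and put $A'=(A\setminus B)\cup B'$. If the sleeve is chosen uniformly at random, then*

$$\mathbb E\,T(A',\xi)\le T(A,\xi)+\varepsilon\quad\text{for all }\xi\in\Xi(w).$$

Thus one near-optimal single-commodity attack per sleeve and budget can stand in for all attacks in a corridor. Together with Proposition 3, this gives our structural result, which we state in the original units.

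**Theorem 1.** *There is a computable function $f$ with the following property. For every undirected network as in Section 2.1, every plan $y$ and every load profile $w$ of size at most $D$, there is a list $\mathcal L$ of at most $f(R,\varepsilon)$ attacks such that each attack $A$ has a probability distribution $\pi_A$ on $\mathcal L$ satisfying*

$$\mathbb E_{A'\sim\pi_A}\,\phi(y,A',\xi)\ \ge\ \phi(y,A,\xi)-\varepsilon D\quad\text{for all }\xi\in\Xi(w).\tag{7}$$

*In particular, for every $\xi\in\Xi(w)$, some member of $\mathcal L$ is within $\varepsilon D$ of the worst attack. A randomized algorithm outputs such a list with probability at least $1-\delta$, in fixed-parameter time multiplied by $\log(2/\delta)$.*

The distribution $\pi_A$ does not depend on $\xi$. This is what allows us to treat Problem (2) as well as Problem (1).

## 4. Stochastic approximation with short lists

We use the constant-step method of Nemirovski et al. (2009), which Hien et al. (2020) applied to fortification, and replace the mixed-integer program by a search through the list.

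Assume that independent samples of $\xi$ are available; their encoding length counts as part of the input. Assume also that $u$ is $\Lambda$-Lipschitz on $[0,D]$, with $\Lambda>0$, and that its value and a subgradient $u'\in[0,\Lambda]$ can be computed in polynomial time. Let $Y_D$ be the set of plans in $Y$ whose coordinates are all at most $D$.

**Algorithm 1: Fortification with short lists**

*Initialization:* Set $y_1=0$, $Q=\lceil5m/\varepsilon\rceil^2$ and $\lambda=D/(\Lambda\sqrt Q)$.

*For* $l=1,\dots,Q$:

1. Choose an attack $A_l$ and a sample $\xi_l$.
   - For Problem (1), draw $\xi_l$. Build the list for $y_l$, using the row and column sums of $\xi_l$ as the profile. Let $A_l$ be the member with the largest shortfall at $\xi_l$.
   - For Problem (2), build the list for $y_l$ and $w$. Let $A_l$ be the member with the largest sample-average disutility. Then draw a fresh $\xi_l$.
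2. Compute a minimizer $d_l$ of (3) for $\bar c(y_l,A_l)$ and $\xi_l$. Put
$$G_l=-u'\big(\phi(y_l,A_l,\xi_l)\big)\Big(\big[d_l(e)\mathbf 1_{e\in A_l}\big]_e,\ \big[d_l(e)\big]_e\Big).$$
3. Let $y_{l+1}$ be the Euclidean projection of $y_l-\lambda G_l$ onto $Y_D$.

*Output:* $\tilde y=\frac1Q\sum_{l=1}^Qy_l$.

The accuracies used in Step 1 are specified in Appendix A.6.

**Theorem 2.** *Consider an undirected network as in Section 2.1, under the assumptions above. For Problem (1), suppose that $\sum_{k,t}\xi_{kt}\le D$ almost surely. For Problem (2), suppose that $\xi\in\Xi(w)$ almost surely, for a known profile $w$ of size at most $D$. Let $\Phi$ be the objective of the problem in question. Then Algorithm 1 runs in fixed-parameter time and returns $\tilde y\in Y$ with*

$$\mathbb E\,\Phi(\tilde y)\le\min_{y\in Y}\Phi(y)+\varepsilon\Lambda D.$$

The entries of $\xi$ may be arbitrarily correlated. The numbers of commodities, sources and demand nodes enter only through the polynomial factor.

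## 5. Conclusion

In an undirected network, the number of attacks needed to approximate the worst-case shortfall, for given capacities and peak loads, depends only on the attack budget and the accuracy. These attacks can be found in fixed-parameter time. This yields an additive approximation scheme for risk-averse fortification with any number of commodities.

Our bound on $f(R,\varepsilon)$ is a tower of exponentials of fixed height in $R/\varepsilon$, so we make no claim of practical efficiency. Whether a single exponential suffices is open. Appendix B shows that neither theorem carries over to directed multi-commodity networks, the second under a standard complexity assumption.

# Appendix

## A. Technical proofs

### A.1. Proof of Proposition 1

Let $\mathrm{Ball}(z,\sigma)=\{v:d(z,v)\le\sigma\}$. A link $e$ crosses this ball for a set of radii of measure at most $d(e)$. Hence, for every $z$ and $r>0$,

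$$c\big(\partial\,\mathrm{Ball}(z,\sigma)\big)\le\operatorname{vol}(d)/r\quad\text{for some }\sigma\in[r,2r).\tag{8}$$

**Lemma 1.** *If $n$ ends of candidates are pairwise at distance at least $2r$ in a metric $d$, then $n\varepsilon\le2\operatorname{vol}(d)/r+1$.*

*Proof.* For $\sigma<r$, the $n$ balls of radius $\sigma$ are disjoint, and each satisfies (5). Sum over the balls and integrate over $\sigma\in(0,r)$. A link touches at most two of the open balls of radius $r$, so $n\varepsilon r\le2\operatorname{vol}(d)+r$. □

The *spread* of a metric $d$ is $\mathbb E\,d(v,v')$, where $v$ and $v'$ are drawn independently from $\bar\nu$. Maximize the spread over all metrics of volume at most $V$. This is a linear program.

**Case 1: some such metric $d$ has spread greater than $\beta$.**

Choose a maximal set of nodes in the support of $\bar\nu$ with pairwise distances at least $\beta/8$. By Lemma 1 it has at most $(32V/\beta+1)/\varepsilon\le1/\alpha_0$ elements. The balls of radius $\beta/8$ around them cover the support. So one of these balls, with center $z$ say, has mass at least $\alpha_0$.

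The triangle inequality gives $\mathbb E\,d(z,v)>\beta/2$. Since $d\le1$, the nodes at distance at least $\beta/4$ from $z$ have mass at least $\beta/4\ge\alpha_0$. Now (8) with $r=\beta/8$ provides $X$.

**Case 2: every such metric has spread at most $\beta$.**

For a link $a$ in the support of $\nu$, consider the following system. Its unknowns are a vector $\chi\in[0,1]^{\mathcal N}$ and a flow of value $\varepsilon/2$ from the ends of $a$. Each flow path is assigned to a group that contains its last node. The constraints are

$$\begin{aligned}
&\sum_{e=vv'}c_e|\chi_v-\chi_{v'}|\le8V/\varepsilon,\qquad\sum_v\bar\nu(v)\chi_v\le8\beta/\varepsilon,\\
&\text{the flow on each link }e=vv'\text{ is at most }c_e\min\{\chi_v,\chi_{v'}\},\\
&\text{the flow assigned to each group }g\text{ is at most }w_g\min_{v\in g}\chi_v.
\end{aligned}\tag{9}$$

In arc-flow form, this is a linear system of polynomial size. We show that infeasibility certifies that $a$ is negligible, and that the system is infeasible for some $a$.

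*Step 1: if $a$ is not negligible, then (9) is feasible.*

Take $A\ni a$ and $\xi\in\Xi(w)$ with $T(A\setminus\{a\},\xi)>T(A,\xi)+\varepsilon$. Let $d$ minimize (3) for $A$, and let $(x_P)$ be an optimal routing for $A\setminus\{a\}$. For a path $P$ serving $(k,t)$, define

$$\gamma_P=d(t,S_k)-\sum_{e\in P\setminus\{a\}}d(e)\le1.$$

Use $\tau_{kt}\le(\tau_{kt}-d(t,S_k))^++d(t,S_k)$, together with the demand and capacity constraints, to obtain

$$T(A\setminus\{a\},\xi)\le T(A,\xi)+\sum_Px_P\gamma_P.$$

Thus $\sum_Px_P\gamma_P>\varepsilon$. Since $\sum_Px_P\le1$, the paths with $\gamma_P>\varepsilon/2$ carry more than $\varepsilon/2$ in total. By the triangle inequality, each of them contains $a$.

By (4), the spread of $d$ is at most $\beta$. So some node $z$ has $\mathbb E_{v\sim\bar\nu}\,d(z,v)\le\beta$.

Consider a path with $\gamma_P>\varepsilon/2$. Deleting $a$ leaves two halves, which lead from the ends of $a$ to the groups $S_k$ and $\{t\}$. Because $d(z,S_k)+d(z,t)\ge d(t,S_k)$, one half $P'$, with group $g$, satisfies

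$$d(z,g)\ge\sum_{e\in P'}d(e)+\varepsilon/4.$$

Every node of $P'$ and every node of $g$ is therefore at distance at least $\varepsilon/4$ from $z$. Keep this half with weight $x_P$, and scale the total down to $\varepsilon/2$.

Let $\chi$ be the indicator of the complement of the ball around $z$ given by (8) with $r=\varepsilon/8$. The first constraint in (9) follows from (8), and the second from Markov's inequality. The last two hold because $\chi=1$ on all retained paths and on their groups.

*Step 2: (9) is infeasible for some $a$ in the support of $\nu$.*

Suppose otherwise, and average the solutions with weights $\nu$. The averaged $\chi$ and the averaged flow still satisfy (9), and the flow has value $\varepsilon/2$. Draw a path with probability proportional to its flow. It starts at $v$ with probability at most $2\bar\nu(v)$.

Put $b=16\beta/\varepsilon$ and $\psi_v=\ln(b+\chi_v)$. The mean of $\chi$ at the first node is at most $b$. By Jensen's inequality, the mean of $\psi$ there is at most $\ln(2b)$.

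Let $q_g$ be the probability that the path is assigned to $g$. If $q_g>0$, then $\chi\ge\varepsilon q_g/(2w_g)$ throughout $g$. By Jensen's inequality and $\sum_gw_g\le2$, the mean of $\psi$ at the last node is at least

$$\sum_gq_g\ln\frac{\varepsilon q_g}{2w_g}\ge\ln\frac\varepsilon4.$$

So $\psi$ increases along the path by at least $\ln(\varepsilon^2/(128\beta))>16V/\varepsilon^2$ on average.

On the other hand, $\min\{\chi_v,\chi_{v'}\}\,|\psi_v-\psi_{v'}|\le|\chi_v-\chi_{v'}|$. The average increase is therefore at most

$$\frac2\varepsilon\sum_{e=vv'}c_e\min\{\chi_v,\chi_{v'}\}\,|\psi_v-\psi_{v'}|\le\frac{16V}{\varepsilon^2},$$

a contradiction. □

### A.2. Proof of Proposition 2

We first extract a long chain of small cuts. The ordering step in the proof is the argument of Shelah and Hodges that relates trees to thresholds; see Alon et al. (2019).

**Lemma 2.** *For every constant $n$ there is a constant $\alpha_1>0$ with the following property. If every link has $\nu$-mass less than $\alpha_1$, then one can find in fixed-parameter time either a negligible link in the support of $\nu$, or sets $X_1\subseteq\dots\subseteq X_{n+1}$ such that $c(\partial X_j)\le K$ for all $j$ and the links inside each $X_{j+1}\setminus X_j$ have mass at least $\alpha_1$.*

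*Proof.* Put

$$N=n+1,\qquad h=2^N-1,\qquad\gamma=(\alpha_0/2)^h,\qquad\alpha_1=\frac{\gamma\varepsilon}{2K}\,2^{-2^h}.$$

A cut of capacity at most $K$ is crossed by at most $K/\varepsilon$ candidates. Their total mass is at most $2^{-2^h}\gamma/2$.

*Splitting.* Let $B$ be a set of candidates with $\nu(B)\ge(\alpha_0/2)^{h-1}$. Apply Proposition 1 to $\nu$ conditioned on $B$, and stop if a negligible link is found. Otherwise we obtain a cut, and the links of $B$ inside either side have mass at least $\alpha_0\nu(B)/2$.

Starting from the support of $\nu$, repeat this to depth $h$. The result is a complete binary tree with fewer than $2^h$ cuts, in which each leaf has mass at least $\gamma$.

From each leaf, discard the links that cross any cut of the tree. This removes mass at most $\gamma/2$. Classify the remaining links by the side of each cut on which they lie, and keep the heaviest class. Each leaf now holds a *bunch* of links, of mass at least $\alpha_1$, that lies wholly on one side of every cut.

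*Ordering.* Call a complete binary tree of cuts and bunches *valid* if, at each inner vertex $X$, the bunches in one branch lie inside $X$ and those in the other lie outside. We claim that a valid tree of depth $2^N-1$ contains bunches $B_0,\dots,B_N$ and cuts $X_1,\dots,X_N$ such that $B_i$ lies inside $X_j$ exactly when $i<j$.

First color the inner vertices of a valid tree of depth $r+r'-1$ red and blue. Its vertices and leaves then contain a valid red tree of depth $r$ or a valid blue tree of depth $r'$. This is trivial if $r$ or $r'$ is zero. Otherwise, if the root is red, apply induction to both branches with $(r-1,r')$. A blue root is symmetric.

The claim is trivial for $N=0$. For $N\ge1$, fix any bunch $B$, and color a cut red if it contains $B$ and blue otherwise. We obtain a monochromatic valid tree of depth $2^{N-1}$, with root $X$.

- If it is red, apply induction to the branch outside $X$, and put $B$ and $X$ first.
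- If it is blue, apply induction to the branch inside $X$, and put $X$ and $B$ last.

*Nesting.* Replace each $X_j$ by the inclusion-minimal minimum cut that contains the nodes of $B_0,\dots,B_{j-1}$ and avoids those of $B_j,\dots,B_N$. Its capacity is still at most $K$. For $j<j'$, the set $X_j\cap X_{j'}$ is feasible for $j$, and $X_j\cup X_{j'}$ is feasible for $j'$. By submodularity, the intersection is a minimum cut for $j$. Minimality gives $X_j\subseteq X_{j'}$. □

Put $q=\lceil(4K+2)/\varepsilon\rceil$, and note that $q\le L$. The constant $n$ is fixed in Step 3 below, and we set $\alpha=\alpha_1/q$. If neither (a) nor (b) of Proposition 2 is obtained, then Lemma 2 gives a chain. For $i<j$, write $W(i,j)=X_j\setminus X_i$.

*Step 1: local connectivity.*

Two nodes are *linked in $W$* if the subnetwork induced by $W$ has no cut of capacity less than $\varepsilon/4$ that separates them. This is an equivalence relation on $W$, and linked nodes remain linked when $W$ grows.

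In $W=W(i,j)$, the ends of candidates fall into at most $q$ classes. To see this, take $r$ pairwise unlinked ends. Using $r-1$ cuts of capacity less than $\varepsilon/4$, split $W$ into $r$ parts with one of these ends in each. Summing (5) over the parts gives

$$r\varepsilon\le2(r-1)\varepsilon/4+c(\partial W)+w(W)\le r\varepsilon/2+2K+1,$$

so $r\le q$.

The two ends of a candidate inside $W$ are linked in $W$. Hence each block $W(j,j+1)$ contains an end $p_j$ of a candidate with the following property: the candidates inside the block whose ends are linked there to $p_j$ have mass at least $\alpha$.

*Step 2: exits.*

In $W=W(i,j)$, multiply the capacities of the links inside $W$ by $C$. The *left exits* are the links from $W$ to $X_i$, with capacities $c_e$, and the groups that meet $W$, with capacities $w_g$. Flow may leave through a group at any of its nodes in $W$. The *right exits* are the links from $W$ to $\mathcal N\setminus X_j$, together with a second copy of those groups.

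For $p\in W$, let $F^-(i,j,p)$ and $F^+(i,j,p)$ be the maximum flows from $p$ to the left and right exits, respectively. By the max-flow min-cut theorem, they are the minima over $p\in Z\subseteq W$ of

$$\begin{aligned}
\kappa^-(Z)&=C\,c(Z,W\setminus Z)+c(Z,X_i)+\sum_{g:\,g\cap Z\ne\emptyset}w_g,\\
\kappa^+(Z)&=C\,c(Z,W\setminus Z)+c(Z,\mathcal N\setminus X_j)+\sum_{g:\,g\cap Z\ne\emptyset}w_g.
\end{aligned}$$

Taking $Z=W$ shows that both flows are at most $K+2$.

*Step 3: a homogeneous subsequence.*

Color each quadruple $i<r<r'<j$ in $\{1,\dots,n\}$ by three data:

- whether $p_r$ and $p_{r'}$ are linked in $W(i,j)$;
- the integer $\lfloor F^-(i,j,p_r)/\eta\rfloor$;
- the integer $\lfloor F^+(i,j,p_{r'})/\eta\rfloor$.

The number of colors is a constant that does not depend on $n$. By Ramsey's theorem, we can fix a constant $n$ for which there are $6L+3$ indices whose quadruples all have the same color. Find them by enumeration, and rename them $1,\dots,6L+3$, each keeping its set $X$ and its node $p$.

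Among $p_2,\dots,p_{6L+2}$, two are linked in $W(1,6L+3)$, because $6L+1>q$. So the first datum is "linked" for every quadruple.

*Step 4: the sleeves.*

For $l=1,\dots,L$, put

$$i=3l-2,\quad j=6L+6-3l,\quad W=W(i,j),\quad p^-=p_{i+1},\quad p^+=p_{j-1},\quad p^0=p_{3L+2}.$$

By Step 3, these three nodes are linked in $W$. Let $\Gamma$ minimize

$$\kappa(Z)=C\,c(Z,W\setminus Z)+c(Z,\mathcal N\setminus W)+2\sum_{g:\,g\cap Z\ne\emptyset}w_g$$

over $p^0\in Z\subseteq W$. This is a minimum-cut problem. Let $E^-$ be the links from $\Gamma$ to $X_i$, and let $E^+$ be the links from $\Gamma$ to $\mathcal N\setminus X_j$.

Since $\kappa(\Gamma)\le\kappa(W)\le K'$, we have $c(\partial\Gamma)\le K'$ and $c(\Gamma,W\setminus\Gamma)\le\eta$. So we have a sleeve. Because $\eta<\varepsilon/4$, the set $\Gamma$ contains every node linked to $p^0$ in $W$. In particular, all $L$ sleeves contain the candidates of mass at least $\alpha$ that Step 1 associated with $p^0$.

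*Step 5: the distortion.*

Let $Z^\pm$ attain $F^\pm(i,j,p^\pm)$. These sets also have $c(Z^\pm,W\setminus Z^\pm)\le\eta$, so both contain $p^0$. Therefore

$$\kappa(\Gamma)\le\kappa(Z^-\cap Z^+)\le\kappa^-(Z^-)+\kappa^+(Z^+)=F^-(i,j,p^-)+F^+(i,j,p^+).$$

Compare the quadruple $(i,i+1,j-1,j)$ with $(i,i+1,i+2,i+3)$ and $(j-3,j-2,j-1,j)$. Since they have the same color,

$$\kappa(\Gamma)\le F^-(i,i+3,p^-)+F^+(j-3,j,p^+)+2\eta.\tag{10}$$

Take the two maximum flows on the right of (10), decomposed into paths. They lie in the disjoint *windows* $W(i,i+3)$ and $W(j-3,j)$. The first uses only left exits of $W$, and the second only right exits. Both start in $\Gamma$.

Paths that end outside $\Gamma$ carry at most $C\,c(\Gamma,W\setminus\Gamma)$ in total. All other paths use exits that touch $\Gamma$, and the total capacity of those exits is $\kappa(\Gamma)-C\,c(\Gamma,W\setminus\Gamma)$. By (10), these paths leave at most $2\eta$ of that capacity unused.

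The distortion (6) is the sum, over these same exits, of the capacity times the distance from the corresponding node $p^\pm$. Each such distance is at most the $d$-length of any flow path to the exit, and it is at most 1 in any case. Hence, for every metric $d$,

$$\Delta(d)\le C\sum_{e\text{ inside one of the two windows}}c_e\,d(e)+2\eta.$$

The $2L$ windows are pairwise disjoint. If $\operatorname{vol}(d)\le V$, the average distortion is thus at most $CV/L+2\eta\le3\eta$. So the sleeves form a corridor, and (c) holds. □

### A.3. Proof of Proposition 3

We use iterative reweighting in the manner of Brönnimann and Goodrich (1995).

Let $U$ be the set of candidates, and give each the weight 1. If $U$ is empty, there is nothing to do. Otherwise perform $J=\lceil4\alpha^{-1}\ln(m+1)\rceil$ rounds. In each round, apply Proposition 2 to the normalized weights.

- If a negligible link is returned, remove it from $U$ (but not from the network) and restart. This happens at most $m$ times.
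- Otherwise, halve the weight of the returned link, or the weights of all links covered by the returned corridor.

Each round multiplies the total weight by at most $1-\alpha/2$. After $J$ rounds without a restart, a link halved $r$ times satisfies $2^{-r}\le me^{-\alpha J/2}\le e^{-\alpha J/4}$. Hence $r\ge\alpha J/4$.

Call a link *special* if it was returned on its own in at least $\alpha J/8$ rounds. There are at most $8/\alpha$ special links. Every other link of $U$ is covered by a corridor in at least $\alpha J/8$ rounds.

It remains to select a constant number of these corridors. A corridor covers exactly the links inside the intersection $Z$ of its sets $\Gamma$, and $c(\partial Z)\le LK'$. We claim that the resulting set system on the candidates has VC dimension at most $25LK'/\varepsilon$.

Suppose that $r$ candidates are shattered. Choose one set $Z$ for each of their $2^r$ subsets, and let $d(v,v')$ be the fraction of the chosen sets that separate $v$ from $v'$. This is a metric of volume at most $LK'$.

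Fix an end $v_a$ of each shattered link $a$. For $a\ne a'$, half of the chosen sets cover exactly one of the two links. Such a set separates $v_a$ from $v_{a'}$ unless the other link crosses it. Thus

$$d(v_a,v_{a'})\ge\tfrac12-d(a)-d(a').$$

At most $8LK'/\varepsilon$ candidates have $d(a)>1/8$. The chosen ends of the other shattered links are pairwise at distance at least $1/4$, so by Lemma 1 there are at most $(16LK'+1)/\varepsilon$ of them. This proves the claim.

We now use two standard facts. The dual of a set system of VC dimension $r$ has VC dimension less than $2^{r+1}$ (Assouad 1983). In a finite set system of VC dimension $r'$, all sets that contain at least a fraction $\theta$ of the ground set can be hit by a subset whose size is bounded by a computable function of $r'$ and $\theta$ (Haussler and Welzl 1987).

Take the rounds as the ground set, and associate with each link the rounds whose corridor covers it. With $\theta=\alpha/8$, the two facts show that a constant number $s$ of corridors covers all nonspecial links of $U$. We find them by trying at most $J^s$ choices. This number is at most a constant times $m$. □

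### A.4. Proof of Proposition 4

Fix $\xi\in\Xi(w)$, and let $d$ minimize (3) for $A$. Consider one sleeve. Write $\Delta(d)=\Delta_1+\Delta_2$, where $\Delta_1$ collects the link terms of (6) and $\Delta_2$ the group terms. Put $\ell=d(p^-,p^+)\le1$.

In the two-terminal network, give the link $s^\pm v_e$ the length $d(p^\pm,v_e)$, and give every other link $e$ the length $d(e)$. Every $s^-$–$s^+$ path then has length at least $\ell$. Summing over a maximum flow that avoids $B$ gives

$$\ell\,\mu(B)\le\sum_{e\text{ inside }\Gamma,\ e\notin A}c_e\,d(e)+\Delta_1.\tag{11}$$

Let $Z\subseteq\Gamma$ be the nodes on the $s^-$ side of a minimum cut after $B'$ is deleted. Let $\varphi$ map $Z$ to $p^-$, map $\Gamma\setminus Z$ to $p^+$, and fix all other nodes. Then $d'(v,v')=d(\varphi v,\varphi v')$ is a metric. We evaluate (3) at $d'$ for the attack $A'$.

*Link terms.* Links with no end in $\Gamma$ are unaffected. A link inside $\Gamma$ has $d'$-length $\ell$ if it crosses $Z$, and length 0 otherwise. For $e\in E^-$, the triangle inequality gives

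$$d'(e)\le\ell\,\mathbf 1_{v_e\notin Z}+d(p^-,v_e)+d(e),$$

and a symmetric bound holds on $E^+$. The other links of $\partial\Gamma$ contribute at most $\eta$. Since $A$ and $A'$ agree on links that are not inside $\Gamma$,

$$\sum_{e\notin A'}c_e\,d'(e)\le\sum_{e\notin A,\ e\text{ not inside }\Gamma}c_e\,d(e)+\ell\,\mu(B')+\Delta_1+\eta.$$

By (11) and $\mu(B')\le\mu(B)+\eta$, this is at most $\sum_{e\notin A}c_ed(e)+2\Delta_1+2\eta$.

*Demand terms.* Put $b_g=d(p^-,g)+d(p^+,g)$ if $g$ meets $\Gamma$, and $b_g=0$ otherwise. Then $d(\varphi v,g)\le b_g$ for every $v\in g$. Hence

$$d(t,S_k)\le d'(t,S_k)+b_{S_k}+b_{\{t\}}.$$

Since $\xi\in\Xi(w)$, the demand terms of (3) increase by at most $\sum_gw_gb_g=\Delta_2$.

Altogether, $T(A',\xi)\le T(A,\xi)+2\Delta(d)+2\eta$. By (4), the average of $\Delta(d)$ over the sleeves is at most $3\eta$. The average increase is therefore at most $8\eta=\varepsilon$. □

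### A.5. Proof of Theorem 1

We need a subroutine for the two-terminal networks. Its device of making links uncuttable in order to raise a flow value is in the spirit of flow augmentation (Kim et al. 2022).

**Lemma 3.** *In an undirected two-terminal network with vulnerable and indestructible links, let $\mu^*$ be the least value of $\mu(B)$ over sets $B$ of at most $r$ vulnerable links. There is a randomized polynomial-time procedure that returns such a set and, for each $\theta>0$, achieves $\mu(B)\le(1+\theta)\mu^*$ with probability at least $(\theta/(1+\theta))^{r+1}$.*

*Proof.* Subdivide each vulnerable link $e$ into a *fuse* and a *pipe* of capacity $c_e$. Indestructible links are pipes. Then $\mu^*$ is the least pipe capacity of a terminal-separating cut that is crossed by at most $r$ fuses. Let $Z^*$ attain this minimum. The fuses of any such cut define an attack whose value $\mu$ is at most the cut's pipe capacity.

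Maintain a set of *welded* pipes, initially empty, and repeat the following steps.

1. Compute a maximum flow in which fuses have capacity 1, welded pipes have infinite capacity, and other pipes are absent. Stop if its value exceeds $r$.
2. Form a second network from the residual arcs of this flow, each with infinite capacity, and from all pipes, with their original capacities. Compute a maximum flow, of value $F$, and a minimum cut. Record the fuses of this cut as an attack.
3. Stop if $F=0$. Otherwise decompose the second flow into paths, draw a path with probability proportional to its flow, and weld its pipes.

Return the best recorded attack.

In Step 2 the value $F$ is finite, because no residual arc leaves a minimum cut of Step 1. So no residual arc leaves the recorded cut either. It is therefore also a minimum cut for Step 1, and it has at most $r$ fuses. Its pipe capacity is $F$.

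The welded path is an augmenting path for Step 1. That step's flow value, which is an integer or infinite, thus rises by at least 1 in each round.

As long as no welded pipe crosses $Z^*$, the value in Step 1 is at most $r$. If a round has $F\le(1+\theta)\mu^*$, then we have succeeded. Otherwise the sampled path avoids all pipes that cross $Z^*$ with probability at least $1-\mu^*/F\ge\theta/(1+\theta)$. Such an avoidance cannot occur in each of the first $r+1$ rounds, since the value in Step 1 would then exceed $r$. The bound follows. □

Apply Proposition 3. For each sleeve of each corridor and each $r=1,\dots,R$, run Lemma 3 repeatedly with $\theta=\eta/K'$, and keep the best attack. Assume for now that each kept attack is within $\eta$ of optimal for its budget. Let $H$ consist of the special links and all links of the kept attacks. Its size is bounded by a constant.

Given a nonempty attack $A$, fix $a\in A$ and define a random attack $A'$ as follows.

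- If $a$ is special, put $A'=A$.
- Otherwise, if $a$ is negligible, put $A'=A\setminus\{a\}$.
- Otherwise, apply Proposition 4 to a corridor that covers $a$. For $B'$, use the kept attack for the budget $|B|\ge1$.

The distribution of $A'$ does not depend on $\xi$, and $\mathbb E\,T(A',\xi)\le T(A,\xi)+\varepsilon$ for all $\xi\in\Xi(w)$. Moreover, $|A'|\le|A|$, and either $|A'|<|A|$ or $A'$ meets $H$.

Define lists recursively. The list for budget 0 is $\{\emptyset\}$. The list for budget $r$ consists of $\emptyset$ and all sets $\{e\}\cup A''$, where $e\in H$ and $A''$ belongs to the list for budget $r-1$ in the network with $e$ deleted. The set $H$ is recomputed in each such network. The recursion has depth $R$ and constant branching, so both the number of calls and the length of the list are bounded by constants.

We show by induction on $|A|$ that every attack with $|A|\le r$ has a distribution on the list for budget $r$, independent of $\xi$, under which the mean of $T$ is at most $T(A,\xi)+\varepsilon|A|$. This is clear for $A=\emptyset$. Otherwise pass to $A'$, at a cost of $\varepsilon$. If $|A'|<|A|$, apply induction to $A'$. If not, choose $e\in A'\cap H$ and apply induction to $A'\setminus\{e\}$ in the network with $e$ deleted.

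Running the whole construction with $\varepsilon/R$ in place of $\varepsilon$, and undoing the scaling, gives (7).

Only a constant number of two-terminal problems occur. Repeating Lemma 3 a constant times $\log(2/\delta)$ times for each makes all of them succeed with probability at least $1-\delta$. The bounds on the length of the list and on the running time hold even if some fail. □

### A.6. Proof of Theorem 2

Capacity above $D$ is never used, so $Y_D$ contains an optimal plan $y^*$. By (3), the shortfall $\phi$ is convex in $y$, and hence so is $\Phi$. Also, $0\le\phi\le D$.

We first arrange that

$$\mathbb E\big[u(\phi(y_l,A_l,\xi_l))\mid y_l\big]\ge\Phi(y_l)-\varepsilon\Lambda D/2.\tag{12}$$

For Problem (1), use Theorem 1 with accuracy $\varepsilon/4$ and failure probability $\varepsilon/4$. The loss in disutility is at most $\varepsilon\Lambda D/4$ on success and at most $\Lambda D$ on failure. This gives (12).

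For Problem (2), use accuracy $\varepsilon/8$ and failure probability $\varepsilon/8$. On success, (7) and Jensen's inequality give, for every attack $A$,

$$\mathbb E_{A'\sim\pi_A}\,\mathbb E_\xi\,u(\phi(y_l,A',\xi))\ge\mathbb E_\xi\,u(\phi(y_l,A,\xi))-\varepsilon\Lambda D/8.$$

So some member of the list has expected disutility at least $\Phi(y_l)-\varepsilon\Lambda D/8$. By Hoeffding's inequality, a constant number of samples estimates all members within $\varepsilon\Lambda D/16$, except with probability $\varepsilon/8$. The list error, the selection error and the two failure events each cost at most $\varepsilon\Lambda D/8$. This gives (12).

By (3) and the monotonicity of $u$, the vector $G_l$ is a subgradient of $y\mapsto u(\phi(y,A_l,\xi_l))$ at $y_l$. Thus

$$u(\phi(y_l,A_l,\xi_l))\le u(\phi(y^*,A_l,\xi_l))+\langle G_l,y_l-y^*\rangle.\tag{13}$$

In both problems, the first term on the right has expectation at most $\Phi(y^*)$. For Problem (2), this uses the independence of $\xi_l$ and $A_l$.

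We have $\|G_l\|^2\le2m\Lambda^2$ and $\|y_1-y^*\|^2\le2mD^2$. Since projection is nonexpansive,

$$\|y_{l+1}-y^*\|^2\le\|y_l-y^*\|^2-2\lambda\langle G_l,y_l-y^*\rangle+2m\lambda^2\Lambda^2.$$

Summing over $l$ gives

$$\frac1Q\sum_{l=1}^Q\langle G_l,y_l-y^*\rangle\le\frac{2m\Lambda D}{\sqrt Q}\le\frac25\,\varepsilon\Lambda D.$$

Together with (12), (13) and the convexity of $\Phi$, this yields $\mathbb E\,\Phi(\tilde y)\le\Phi(y^*)+\frac9{10}\varepsilon\Lambda D$.

The remaining tenth allows each iterate to be rounded down to polynomially many bits, which keeps it in $Y_D$. Each projection is onto a box intersected with one half-space and takes polynomial time. There are $O(m^2/\varepsilon^2)$ iterations, and each takes fixed-parameter time. □

## B. Extensions and limits

### B.1. Partial interdiction and relative error

Suppose that the interdictor may destroy a fraction $v_e\in[0,1]$ of the unprotected capacity of each link, subject to $\sum_ev_e\le R$. By (3), the shortfall is convex in $v$, and so is its expected disutility. The feasible polytope has binary vertices, so some binary attack is optimal. Problems (1) and (2) are therefore unchanged, and Theorem 2 also covers partial interdiction.

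A relative guarantee for evaluating the worst-case *shortfall* is out of reach. Drange et al. (2025, Theorem 1) prove that it is W[1]-hard, with parameter $R$, to decide whether $R$ deletions can reduce the maximum flow of an undirected network with integer capacities to at most a given integer $b$. With demand $b+1$, this asks whether the worst-case shortfall is positive. A relative guarantee is possible, however, for the *surviving flow*.

**Corollary 1.** *Consider an undirected network with a fixed plan, unit penalties, and a demand $\xi$ with at most $n_0$ positive entries. Let $T^*=\min_AT(A,\xi)$. With probability at least $2/3$, one can find an attack $A$ with $T(A,\xi)\le(1+\varepsilon)T^*$, in time bounded by a computable function of $(R,n_0,\varepsilon)$ times a polynomial of fixed degree.*

*Proof.* Assume $\xi\ne0$. Let $\theta_0$ be the least positive number among the demands and the possible link capacities. Every positive value of $T(A,\xi)$ is at least $\theta_0$.

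Let $\theta$ run through $\theta_0,2\theta_0,4\theta_0,\dots$, up to the first value that exceeds $2\sum_{k,t}\xi_{kt}$. Let $\xi^\theta$ be $\xi$ with its entries truncated at $\theta$. Scaling down a routing shows that

$$\min\{T(A,\xi),\theta\}\le T(A,\xi^\theta)\le T(A,\xi).$$

Apply Theorem 1 to the row and column sums of $\xi^\theta$, with $D=n_0\theta$, accuracy $\varepsilon/(4n_0)$ and $\delta=1/3$. On success, the list contains an attack $A$ with

$$\min\{T(A,\xi),\theta\}\le T^*+\varepsilon\theta/4.$$

If $T^*>0$, then some $\theta$ lies in $(2T^*,4T^*]$, and it gives $T(A,\xi)\le(1+\varepsilon)T^*$. If $T^*=0$, then $\theta=\theta_0$ gives $T(A,\xi)=0$. Return the best attack in all the lists. □

### B.2. Directed networks

**Proposition 5.**

(a) *In directed networks, the length of the list in Theorem 1 cannot be bounded in terms of $R$ and $\varepsilon$, even for $R=1$ and $\varepsilon=1/5$.*

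(b) *Theorem 2 does not hold for directed networks unless every problem in W[1] has a randomized fixed-parameter algorithm. This is so even with four commodities, deterministic demand, $u(z)=z$ and $\varepsilon=1/200$.*

*Proof of (a).* Take $n\ge2$ disjoint arcs $a_1,\dots,a_n$. For each $x\in\{0,1\}^n$, add a source $s_x$ with its own commodity, and add a sink $t_x$. Whenever $x_i=1$, add an arc from $s_x$ to the tail of $a_i$ and an arc from the head of $a_i$ to $t_x$. All capacities and penalties are 1, and $y=0$. Each commodity and each sink has peak load $2^{-n}$, so $D=1$.

Fix $i$. For each $x$ with $x_i=1$, place a demand $2^{-n}$ from $s_x$ to $t_{x'}$, where $x'$ differs from $x$ in every coordinate except the $i$th. This demand is admissible. Each of its pairs has a unique path, and these paths share only the arc $a_i$. Deleting $a_i$ causes shortfall $1/2$, while any other attack causes at most $2^{-n}$. So the list must contain all $n$ attacks $\{a_i\}$.

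*Proof of (b).* Pilipczuk and Wahlström (2018) prove that it is W[1]-hard, with parameter $R$, to decide whether $R$ deletions disconnect four given pairs $(s_i,t_i)$ in a digraph. They also note that the node and arc versions are equivalent. We may assume that all four pairs are initially connected, by replacing any disconnected pair with a copy of a connected one.

Build a fortification instance as follows.

- Give every arc capacity 4, and give commodity $i$ the source $s_i$ and a unit demand at $t_i$.
- Add a new source $s$ for commodity 1 and a new node $t$ with demand 4 for it. Join $s$ to $t$ by $R$ parallel arcs of capacity 4.
- Add two arcs $(s_1,t_1)$ and $(s,t)$ of nominal capacity 0, each expandable at unit cost 1.
- Let all other unit costs be 100, all penalties be 1, and $M=1$.

Thus $D=8$ and $\Lambda=1$. Let $z$ be the amount that a plan spends on the cheap arc $(s,t)$. Spending on the expensive arcs changes any shortfall by at most $0.01$. By attacking the $R$ parallel arcs, the interdictor forces a shortfall of at least $3.99-z$.

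If the multicut exists, then the interdictor can also force a shortfall of at least $2.99+z$. Splitting the budget equally between the two cheap arcs shows that the optimum is at most $3.5$.

If the multicut does not exist, then every attack leaves some original pair connected. The plan $z=1$ shows that the optimum is at most $3$.

An expected gap of at most $8/200$ gives, by Markov's inequality, a gap of at most $0.12$ with probability at least $2/3$. In that event, $z\le0.63$ if the multicut exists, and $z\ge0.87$ if it does not. The returned plan therefore decides the multicut instance. □
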